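# The Bundle Interior Proximal Extragradient Method for Equilibrium Problems: Counterexamples and a Tolerance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The interior proximal extragradient method of Nguyen, Strodiot and Nguyen solves two convex subproblems per iteration. For nonsmooth problems, its authors propose a bundle procedure stopped by a descent test with tolerance $\eta\in(0,1)$, and state that convergence can still be proved. We examine how far their convergence theorem extends to this algorithm. For every $\eta<1$, every kernel in their class and every upper bound on the stepsizes, we construct pseudomonotone problems in two variables, with a fixed Lipschitz-type constant, on which the iterates stay away from the unique solution. A constant stepsize suffices if both subproblems use the descent test. Two stepsizes suffice even if the second subproblem is solved exactly. For small, nearly constant stepsizes and an exact second subproblem, we find a threshold. Let the kernel weights satisfy $\nu>5\mu$, and consider Lipschitz-type problems whose primal and dual solution sets are equal and nonempty. The method converges if $\eta>(\nu+\mu)/(2(\nu-\mu))$. With the logarithmic-quadratic kernel it can diverge for every $\eta$ below this value.

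**Keywords** Interior proximal method, extragradient method, bundle method, descent test, gap function, equilibrium problems.

## 1 Introduction

The equilibrium problem EP of Blum and Oettli [4] asks for $x^*\in C$ such that

$$f(x^*,y)\ge 0\quad\forall y\in C.$$

Here $C=\{x\in\mathbb R^n\mid Ax\le b\}$ has nonempty interior, and $A$ has rank $n$ and nonzero rows $a_1,\dots,a_m$. The bifunction $f:C\times C\to\mathbb R$ is continuous, vanishes on the diagonal, and is convex and subdifferentiable in its second argument. We write $\langle u,v\rangle_A=\langle Au,Av\rangle$ and $\|u\|_A=\|Au\|$.

Let $S^*$ be the solution set, and let $S_d^*=\{z\in C\mid f(y,z)\le0\ \forall y\in C\}$ be the dual solution set. One always has $S_d^*\subset S^*$. Equality holds when $f$ is pseudomonotone, that is, when $f(x,y)\ge0$ implies $f(y,x)\le0$. We also use the Lipschitz-type condition of Mastroeni [11], written with a single constant:

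$$f(x,z)\le f(x,y)+f(y,z)+L\big(\|y-x\|_A^2+\|z-y\|_A^2\big)\quad\forall x,y,z\in C.\tag{1}$$

Korpelevich's extragradient method [8] was carried over to EP in [7] and [17]. Nguyen, Strodiot and Nguyen [13] removed the constraints from its subproblems by means of the distance of Auslender, Teboulle and Ben-Tiba [1],

$$D(y,x)=\sum_{j=1}^m l_j(x)^2\,\varphi\!\left(\frac{l_j(y)}{l_j(x)}\right),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2,$$

where $l_j(x)=b_j-\langle a_j,x\rangle$ and $\nu>\mu>0$. The function $h$ is closed, strictly convex, and twice continuously differentiable on the interior $(0,\infty)$ of its domain. It satisfies $h'(0^+)=-\infty$, $h(1)=h'(1)=0$, $h''(1)=1$ and

$$1-1/t\le h'(t)\le t-1\quad\forall t>0.\tag{2}$$

We call any such $\varphi$ a kernel. The logarithmic-quadratic kernel corresponds to $h(t)=t-\log t-1$. The method of [13] consists of a prediction and a correction:

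$$y^k=\arg\min_w\{c_kf(x^k,w)+D(w,x^k)\},\qquad x^{k+1}=\arg\min_w\{c_kf(y^k,w)+D(w,x^k)\}.$$

By Theorem 2.2 of [13], the iterates converge to a solution when (1) holds, $S^*=S_d^*\ne\emptyset$, $\nu>5\mu$ and $0<\underline c\le c_k\le\bar c<(\nu-5\mu)/(2L)$.

For nonsmooth $f$, Section 2 of [13] ends with a bundle implementation. The function $f(x^k,\cdot)$ is replaced by a piecewise linear minorant $\psi$, which is refined until the trial point $y$ passes the descent test

$$f(x^k,y)\le\eta\,\psi(y),\qquad 0<\eta<1.\tag{3}$$

The correction is to be treated in a similar way. No convergence proof is given, and the reader is referred to the arguments of [14].

For convex minimization, the descent test works with every $\eta\in(0,1)$; see [6] and, for the distance $D$, [2]. Bundle methods with one subproblem per iteration were developed for variational inequalities in [15] and for EP in [14], under assumptions stronger than pseudomonotonicity. A related predictor-corrector scheme appears in [3]. Other work controls the error differently: relative to the length of the step [5, 16], by tests that replace the descent test in bundle methods [9, 10], or relative to the operator value in the extragradient method [18]. We know of no proof or counterexample for the algorithm proposed in [13].

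Our aim is to determine how far Theorem 2.2 of [13] extends to that algorithm, which we state in Section 2. Section 3 shows that the theorem extends for no $\eta<1$, even for pseudomonotone problems and however much $\bar c$ is reduced. Section 4 considers small, nearly constant stepsizes and accurate corrections, with $\nu>5\mu$. Convergence is then restored above the tolerance

$$\eta^*=\frac{\nu+\mu}{2(\nu-\mu)}\in\left(\frac12,\frac34\right).\tag{4}$$

For the logarithmic-quadratic kernel, this value cannot be lowered on the class of problems covered by that theorem.

## 2 The bundle interior proximal extragradient algorithm

We begin with some preliminary facts. Put

$$\sigma=\frac{\mu}{\nu+\mu}<\frac12,\qquad \kappa=1-2\sigma=\frac{\nu-\mu}{\nu+\mu},\qquad G(y,x)=\frac{\nabla_1D(y,x)}{\nu+\mu}.$$

Part (ii) of the first lemma is the three-point inequality of [1].

**Lemma 2.1.** *Let $x,y\in\operatorname{int}C$.*

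*(i) $G(y,x)=\sum_jr_j\langle a_j,y-x\rangle a_j$, where $r_j$ lies between $1$ and $1+\sigma(l_j(x)/l_j(y)-1)$. In particular, $r_j\ge1-\sigma$ and $|r_j-1|\le\sigma|\langle a_j,y-x\rangle|/l_j(y)$.*

*(ii) $\langle G(y,x),w-y\rangle\le\langle y-x,w-y\rangle_A+\sigma\|y-x\|_A^2$ for all $w\in C$.*

*Proof.* Let $t_j=l_j(y)/l_j(x)$. Differentiation gives $r_j=1-\sigma+\sigma h'(t_j)/(t_j-1)$, with $r_j=1$ if $t_j=1$. By (2), the quotient lies between $1$ and $1/t_j$. This proves (i).

With $u_j=l_j(y)-l_j(x)$, it follows that $-\sigma u_j^2/l_j(y)\le(r_j-1)u_j\le0$. Since $l_j(w)\ge0$, we get $(r_j-1)u_j(l_j(w)-l_j(y))\le\sigma u_j^2$. Summing over $j$ gives (ii). ∎

Let $F:C\to\mathbb R$ be convex, let $x\in\operatorname{int}C$ and let $c>0$. A *model* of $F$ is a continuous convex function $\psi\le F$ on $C$. The function $c\psi+D(\cdot,x)$ has a unique minimizer $w$. It belongs to $\operatorname{int}C$ and satisfies $-\nabla_1D(w,x)\in c\,\partial\psi(w)$ [13, Theorem 2.1]. We call $w$ the *trial point*, and define the *predicted decrease* and the *error* by

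$$P=F(x)-\psi(w),\qquad E=F(w)-\psi(w).$$

The actual decrease is $P-E$. The subgradient inequality at $x$ and the minimality of $w$ give, respectively,

$$cP\ge\langle\nabla_1D(w,x),w-x\rangle\ge\nu\|w-x\|_A^2,\tag{5}$$

$$P\ge F(x)-\psi(v)-D(v,x)/c\quad\forall v\in\operatorname{int}C.\tag{6}$$

The *bundle loop* of [2, 13] for $F$ with center $x$ starts from a linearization $\psi_1$ of $F$ at $x$. Given $\psi_i$ and its trial point $w^i$, it takes for $\psi_{i+1}$ the maximum of a linearization of $F$ at $w^i$ and the aggregate

$$\ell_i(w)=\psi_i(w^i)-c^{-1}\langle\nabla_1D(w^i,x),w-w^i\rangle.$$

Since $\ell_1=\psi_1$, the second model is the maximum of the first two linearizations.

The stopping rule for the correction is not written out in [13]. Test (3) cannot be used literally, since it rejects the exact correction whenever $f(y^k,x^{k+1})>0$. We therefore consider three rules. The first is the usual descent test.

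**The Bundle Interior Proximal Extragradient Algorithm (BIPE).**

**Step 0.** Choose a kernel, $\eta\in(0,1)$ and $x^0\in\operatorname{int}C$. Set $k=0$.

**Step 1.** Stop if $x^k\in S^*$. Otherwise choose $c_k>0$ and run the loop for $f(x^k,\cdot)$ with center $x^k$ until $E\le(1-\eta)P$, which is (3). Call the last trial point $y^k$.

**Step 2.** Obtain $x^{k+1}$ from $f(y^k,\cdot)$, with center $x^k$ and stepsize $c_k$, by one of these rules:

- **(R1)** run the loop until $E\le(1-\eta)P$;
- **(R2)** run the loop until $E\le\xi|f(x^k,y^k)|$, where $\xi\in(0,1)$ is fixed;
- **(R3)** solve the subproblem exactly.

**Step 3.** Replace $k$ by $k+1$ and go to Step 1.

The following standard argument (compare [2, 6]) shows when the loops are finite.

**Proposition 2.1.** *Suppose that $F$ is Lipschitz on bounded subsets of $C$. Then the errors $E_i$ in the loop tend to $0$. If moreover $x$ does not minimize $F$, then $E_i\le(1-\eta)P_i$ for all large $i$.*

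*Proof.* Let $m_i=c\psi_i(w^i)+D(w^i,x)$. The function $c\ell_i+D(\cdot,x)$ is strongly convex with modulus $\nu$, and it attains its minimum $m_i$ at $w^i$. As $\ell_i\le\psi_{i+1}\le F$,

$$m_i+\tfrac\nu2\|w^{i+1}-w^i\|_A^2\le m_{i+1},\qquad m_i+\tfrac\nu2\|x-w^i\|_A^2\le cF(x).$$

So $\{w^i\}$ is bounded and $w^{i+1}-w^i\to0$. The linearization at $w^i$ gives $E_{i+1}=O(\|w^{i+1}-w^i\|)$. If $x$ is not a minimizer, some $v\in\operatorname{int}C$ has $cF(v)+D(v,x)<cF(x)$, and (6) bounds $P_i$ away from zero. ∎

The next lemma will be used to verify (1).

**Lemma 2.2.** *Condition (1) holds for every finite sum of bifunctions of the following types, with $L$ depending only on $A$ and on the constants involved:*

*(a) $\Phi(\langle T(x),w-x\rangle)$, with $T$ Lipschitz and $\Phi:\mathbb R\to\mathbb R$ sublinear;*

*(b) $\alpha(x)(g(w)-g(x))$, with $\alpha$ and $g$ Lipschitz;*

*(c) any bifunction bounded in absolute value by a constant times $\|w-x\|^2$.*

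*Proof.* For (a), apply the subadditivity of $\Phi$ to

$$\langle T(x),z-x\rangle=\langle T(x),y-x\rangle+\langle T(y),z-y\rangle+\langle T(x)-T(y),z-y\rangle.$$

For (b), $f(x,z)-f(x,y)-f(y,z)=(\alpha(x)-\alpha(y))(g(z)-g(y))$. For (c), use $\|z-x\|^2\le2\|y-x\|^2+2\|z-y\|^2$. ∎

When studying one iteration we write $x=x^k$, $y=y^k$, $p=x^{k+1}$, $u=y-x$ and $d=p-x$. Also, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

## 3 Failure of the algorithm for every tolerance

In this section $C=[-1,1]^2$, with the four slacks $l_j(x)=(1\pm x_i)/\sqrt2$, so that $\|\cdot\|_A=\|\cdot\|$. Put

$$Jx=(-x_2,x_1),\qquad\omega(x,w)=\langle Jx,w\rangle=\langle Jx,w-x\rangle,\qquad K=\{x\mid 1/8\le\|x\|\le1/4\}.$$

In both examples, $f(x,\cdot)$ is piecewise linear and

$$\operatorname{sign}f(x,w)=-\operatorname{sign}\omega(x,w)\quad\forall x,w\in C.\tag{7}$$

Since $\omega$ is antisymmetric, (7) implies that $f$ is pseudomonotone and that $S^*=S_d^*=\{0\}$. It also makes all loops finite when $x\ne0$. Indeed, the prediction loop ends with $f(x,y)<0$. Then $f(y,x)>0=f(y,y)$, so Proposition 2.1 applies to the correction as well.

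The examples depend on a small parameter $\varepsilon>0$. The symbols $O$, $o$ and $\asymp$ refer to $\varepsilon\to0$, and $\alpha\asymp\beta$ means that $\alpha/\beta$ lies between two positive constants. The estimates may depend on the kernel, on $\eta$ and on the prescribed stepsize bounds. They are uniform in the iterates and in the choice of subgradients.

**Lemma 3.1.** *Let $x\in K$ and $q=x+o(1)$.*

*(i) If $w=x+o(1)$, then $w-x=(I+o(1))\,G(w,x)$ and*

$$|\langle w-x-G(w,x),q\rangle|\le(1/6+o(1))\|w-x\|^2.$$

*(ii) Suppose that $c\asymp1$ and that the first model of a loop with center $x$ has gradient $-sJq$ with $s\asymp1$. Then $P_1=s\langle Jq,w^1-x\rangle\asymp1$.*

*Proof.* Part (i) follows from Lemma 2.1(i), because $\sum_ja_ja_j^T=I$, $\sigma<1/2$ and

$$|\langle a_j,q\rangle|/l_j(w)\le\|q\|/(1-\|w\|)\le1/3+o(1).$$

In (ii), the upper bound holds because $C$ is bounded. For the lower bound, (6) with $v=x+\theta Jq$ gives $P_1\ge s\theta\|q\|^2-O(\theta^2)$. Take for $\theta$ a small positive constant. ∎

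We shall also use the identity

$$\|p\|^2-\|x\|^2=2\langle d,y\rangle+\|d\|^2-2\langle d,u\rangle.\tag{8}$$

The first theorem shows that under (R1) no range of stepsizes is safe.

**Theorem 3.1.** *There is an absolute constant $L$ with the following property. For every kernel, every $\eta\in(0,1)$ and all $0<\underline c\le\bar c$, there is a pseudomonotone $f$ on $[-1,1]^2$ satisfying (1), with $S^*=\{0\}$, such that every run of BIPE with rule (R1), $c_k\in[\underline c,\bar c]$ and $\|x^0\|\ge1/8$ satisfies $\|x^k\|\ge1/8$ for all $k$.*

*Proof.* Define

$$f(x,w)=\max\big\{-\omega(x,w),\ -\varepsilon\,\omega(x,w),\ -\varepsilon^{3/2}(3+\langle x,w\rangle)\big\}.$$

The third piece lies in $[-5\varepsilon^{3/2},-\varepsilon^{3/2}]$, so (7) holds. The maximum $f_0$ of the first two pieces is of type (a) in Lemma 2.2. Moreover,

$$f_0(x,w)\ge-\sqrt2\,\varepsilon\|w-x\|\ge-\varepsilon^2/2-\|w-x\|^2,$$

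so that $0\le f-f_0\le\|w-x\|^2$. Hence (1) holds with an absolute constant.

*Size of the steps.* Let $x\in\operatorname{int}C\setminus\{0\}$, $c=c_k$ and $\Omega=\omega(x,y)$. By (5) and (3),

$$\eta\nu\|u\|^2/c\le\eta P\le-f(x,y)\le\varepsilon\Omega\le\sqrt2\,\varepsilon\|u\|.\tag{9}$$

So $u=O(\varepsilon)$ and $0<\Omega=O(\varepsilon)$. Since $f(y,x)=\Omega$, every actual decrease in the correction loop is at most $\Omega+5\varepsilon^{3/2}=O(\varepsilon)$. Rule (R1) and (5) then give $d=O(\sqrt\varepsilon)$. For small $\varepsilon$ the iterates therefore cannot jump across $K$, and it suffices to show that $\|p\|>\|x\|$ when $x\in K$.

Let $x\in K$. Apply (6) to the prediction with $v=x+\theta\varepsilon Jx$, where $\theta$ is a small positive constant. As $f(x,v)=-\theta\varepsilon^2\|x\|^2$, we find that $P$ is at least a positive constant times $\varepsilon^2$. By (9), $\Omega\asymp\varepsilon$.

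*First trial of the correction.* Only the first piece of $f(y,\cdot)$ is active at $x$, so $\psi_1=-\omega(y,\cdot)$. Lemma 3.1(ii) gives $P_1\asymp1$, while the actual decrease is $O(\varepsilon)$. Thus $w^1$ is rejected. Since $\omega(y,w^1)=P_1-\Omega\asymp1$, only the third piece is active at $w^1$. Consequently

$$\psi_2(w)=\max\{-\omega(y,w),\ -\varepsilon^{3/2}(3+\langle y,w\rangle)\}.$$

*Second trial.* Write $p=w^2$ and $d=p-x$; we shall see that this point is accepted. We have $P_2\le\Omega+5\varepsilon^{3/2}$, so $d=o(1)$ by (5). The optimality condition reads

$$\nabla_1D(p,x)=c\big(sJy+(1-s)\varepsilon^{3/2}y\big),\qquad s\in[0,1].\tag{10}$$

By Lemma 3.1(i),

$$\langle Jy,d\rangle=\frac{c}{\nu+\mu}(\|y\|^2+o(1))\,s+O(\varepsilon^{3/2}).$$

If $s>0$, the first piece of $\psi_2$ is active at $p$, so $\langle Jy,d\rangle=\Omega+\omega(y,p)\le\Omega+5\varepsilon^{3/2}$. In all cases, then, $s=O(\varepsilon)$ and $d=O(\varepsilon)$.

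Since $s<1$, the second piece of $\psi_2$ is active at $p$. This forces $\omega(y,p)>0$, and so $f(y,p)<0$. The actual decrease is therefore at least $\Omega$. For small $\varepsilon$ we have $\Omega\ge\eta(\Omega+5\varepsilon^{3/2})\ge\eta P_2$, and $p$ is accepted.

Finally, (8), (10) and Lemma 3.1(i) give

$$\|p\|^2-\|x\|^2=\frac{2c(1-s)}{\nu+\mu}\,\varepsilon^{3/2}\|y\|^2+O(\varepsilon^2)>0.\qquad∎$$

One might hope to repair the algorithm by computing the correction more accurately. The next theorem shows that test (3) in the prediction is enough to cause failure.

**Theorem 3.2.** *There is an absolute constant $L$ with the following property. For every kernel, every $\eta\in(0,1)$ and every $\bar c>0$, there are a pseudomonotone $f$ on $[-1,1]^2$ satisfying (1), with $S^*=\{0\}$, a number $\underline c\in(0,\bar c)$ and a set $Q$ such that the following holds. If $c_k=\bar c$ when $x^k\in Q$ and $c_k=\underline c$ otherwise, then every run of BIPE with $\|x^0\|>1/4$ satisfies $\|x^k\|\ge1/8$ for all $k$. This is true under each of the rules (R1), (R2) and (R3).*

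*Proof.* For $x\ne0$ let $n(x)=Jx/\|x\|$. Define $\chi(0,\cdot)=0$ and

$$\chi(x,w)=x_1^+\big[(x_2+\langle n(x),w-x\rangle)^--x_2^-\big],\qquad B(x)=x_1^+x_2^-+\varepsilon^2+\varepsilon^{-1}(x_2+\varepsilon^{3/2})^+,$$

$$f_0=\chi-\varepsilon\omega,\qquad f(x,w)=\max\{f_0(x,w),-B(x)\}.$$

Take $\underline c=\varepsilon^4$ and $Q=\{x\in K\mid x_1>0,\ -2\varepsilon^{3/2}\le x_2\le-\varepsilon^{3/2}\}$.

*Properties of $f$.* For fixed $x$, $f_0(x,w)$ is a convex function of $\omega(x,w)$ that vanishes at $0$ and has slopes in $[-1-\varepsilon,-\varepsilon]$. As $B>0$, (7) holds. Also

$$f_0(x,w)\ge-x_1^+x_2^--\sqrt2\,\varepsilon\|w-x\|\ge-B(x)-\|w-x\|^2,$$

so $0\le f-f_0\le\|w-x\|^2$. By Lemma 2.2, it remains to verify (1) for $\chi$, which does not depend on $\varepsilon$.

Let $e_2=(0,1)$ and $s=\langle n(x)-e_2,w-x\rangle$, so that $x_2+\langle n(x),w-x\rangle=w_2+s$. Then

$$\chi(x,w)=x_1^+(w_2^--x_2^-)+\langle T(x),w-x\rangle+x_1^+R,$$

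where $T(x)=\mathbf 1_{\{x_2<0\}}\,x_1^+(e_2-n(x))$ and $R=(w_2+s)^--w_2^-+\mathbf 1_{\{x_2<0\}}s$.

The first term is of type (b). The map $T$ is continuous, has bounded derivative in the open fourth quadrant and vanishes elsewhere, so the second term is of type (a). If $\|w-x\|<|x_2|$, then $w_2$ and $w_2+s$ have the sign of $x_2$, and $R=0$. Otherwise we use $|R|\le2|s|$ and the bound $\|n(x)-e_2\|\le\sqrt2|x_2|/\|x\|$, valid for $x_1>0$. They give $x_1^+|R|\le2\sqrt2\|w-x\|^2$. So the third term is of type (c).

*Prediction with the long step.* Let $x\in Q$, $t=-x_2\asymp\varepsilon^{3/2}$ and $\rho=x_1/\|x\|=1+o(1)$. Then

$$f(x,\cdot)=\max\{-(\rho+\varepsilon)\omega(x,\cdot),\ -\varepsilon\omega(x,\cdot)-x_1t,\ -x_1t-\varepsilon^2\}.$$

Only the first piece is active at $x$. By Lemma 3.1(ii), $P_1\asymp1$ and $\omega(x,w^1)\asymp1$. So $w^1$ is rejected, and only the third piece is active there.

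The second model is the maximum of the first and third pieces. Both are active at $w^2$: otherwise $w^2$ would equal $w^1$ or $x$, where the other piece is strictly larger. Thus

$$P_2=(\rho+\varepsilon)\,\omega(x,w^2)=x_1t+\varepsilon^2.$$

For small $\varepsilon$ it follows that $f(x,w^2)\le-x_1t\le-\eta P_2$, so $y=w^2$.

By (5), $u=o(1)$, and $G(y,x)$ is a positive multiple of $Jx$. Lemma 3.1(i) and the value of $\omega(x,y)$ now give $u=t(e_2+o(1))$. In particular, $y_2=o(\varepsilon^{3/2})$.

*Correction with the long step.* We have $B(y)\ge(1+o(1))\sqrt\varepsilon$, whereas $f_0(y,\cdot)\ge-O(\varepsilon)$ on $C$. Hence $f(y,\cdot)=\max\{\pi_1,\pi_2\}$ on $C$, where

$$\pi_1=-\Big(\frac{y_1}{\|y\|}+\varepsilon\Big)\omega(y,\cdot)-y_1y_2^+,\qquad\pi_2=-\varepsilon\omega(y,\cdot)-y_1y_2^-.$$

Since $\pi_1(x)\asymp\varepsilon^{3/2}$ and $\pi_2(x)=o(\varepsilon^{3/2})$, the first model is $\pi_1$. Its predicted decrease is $\asymp1$ and its actual decrease is $O(\varepsilon)$. Both (R1) and (R2) reject its trial point, at which only $\pi_2$ is active. The second model is therefore exact, and all three rules return the exact correction $p$.

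The minimizer of $\bar c\pi_2+D(\cdot,x)$ has the form $x+\bar c\varepsilon(Jy+o(1))/(\nu+\mu)$. At this point $\omega(y,\cdot)\asymp\varepsilon$, so $\pi_2>\pi_1$, and the point is $p$. Thus $\|d\|\asymp\varepsilon$, $u=o(\|d\|)$ and $\langle G(p,x),y\rangle=0$. By (8) and Lemma 3.1(i),

$$\|p\|^2-\|x\|^2\ge(2/3-o(1))\|d\|^2\ge\gamma\varepsilon^2\tag{11}$$

for some constant $\gamma>0$.

*Short steps.* All subgradients of $f$ in its second argument, and hence of the models, have norm at most $3$. When $c_k=\varepsilon^4$, the optimality condition and (5) therefore place $y$, $p$ and all trial points within $O(\varepsilon^4)$ of $x$.

Let $x\in K\setminus Q$. Since $B\ge\varepsilon^2$, the constant piece of $f(y,\cdot)$ is inactive at these points. Every subgradient used in the correction, and every aggregate gradient, thus has the form $-\theta Jy$ with $\theta\in[\varepsilon,2]$. So $\nabla_1D(p,x)=\varepsilon^4\theta Jy$ for some such $\theta$. By Lemma 3.1(i) and (8), the polar angle increases by an amount $\asymp\varepsilon^4\theta$, and $\|p\|^2-\|x\|^2=O(\varepsilon^8)$.

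Steps of length $O(\varepsilon^4)$ cannot jump over $Q$, whose width is $\varepsilon^{3/2}$. A block of consecutive iterates in $K\setminus Q$ therefore makes less than one full turn. It contains $O(\varepsilon^{-5})$ steps and changes the squared norm by $O(\varepsilon^3)$.

*Conclusion.* Suppose that $j$ is the first index with $\|x^j\|<1/8$, and let $i<j$ be the last index with $\|x^i\|>1/4$. All steps have length $O(\varepsilon)$, so

$$\|x^j\|^2-\|x^{i+1}\|^2\le-3/64+O(\varepsilon).$$

The steps from $x^{i+1}$ to $x^j$ all start in $K$. They consist of $r\ge0$ long steps and at most $r+1$ blocks of short steps. By (11), the same difference is at least $r\gamma\varepsilon^2-(r+1)O(\varepsilon^3)\ge-O(\varepsilon^3)$. This is a contradiction for small $\varepsilon$. ∎

**Remark 3.1.** Take $\nu>5\mu$ and $\bar c<(\nu-5\mu)/(2L)$. Both examples then satisfy every hypothesis of Theorem 2.2 of [13], and the exact method converges on them with the same stepsize sequences. The proofs above are unchanged if the loop keeps all its linearizations instead of aggregating them.

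## 4 The tolerance threshold for nearly constant stepsizes

Theorem 3.1 relies on rule (R1), and Theorem 3.2 on large variations of the stepsize. In this section we exclude both. By (11), an inexact prediction can increase the distance to the solution, so the argument of [13] is not available. We show that such increases are compensated by the decrease of a gap function.

For an integer $N\ge8$ and $x\in\operatorname{int}C$, let

$$W(x)=\max_{w\in C}\Big\{-f(x,w)-\frac1{2N}\|w-x\|_A^2\Big\}.$$

This is the regularized gap function of Mastroeni [12], which we use with a parameter much larger than the stepsize. Write the maximizer as $x+NV(x)$. Comparing it with $w=x$ and using strong concavity, we obtain

$$W(x)\ge\tfrac N2\|V(x)\|_A^2,\qquad f(x,x+NV(x))\le-N\|V(x)\|_A^2.\tag{12}$$

The key estimate says that no model can predict a decrease much smaller than $\|V(x)\|_A^2$.

**Lemma 4.1.** *Let the stepsize be $(\nu+\mu)s$ with $1-1/N\le s\le1$. Let $y=x+u$ be the trial point of any model of $f(x,\cdot)$ with center $x$, and let $P$ be its predicted decrease. Then*

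*(i) $\|u\|_A^2\le2sP$;*

*(ii) $f(x,w)\ge-P-s^{-1}\langle u,w-x\rangle_A$ for all $w\in C$, and $W(x)\le(1+2N)P$;*

*(iii) $\|V(x)\|_A^2\le\dfrac{N+2}{N-4}\,P$.*

*Proof.* Write $G=G(y,x)$ and $V=V(x)$. The optimality condition gives

$$sf(x,w)\ge-sP-\langle G,w-y\rangle\quad\forall w\in C.\tag{13}$$

Taking $w=x$ yields $sP\ge\langle G,u\rangle\ge\|u\|_A^2/2$, which is (i).

By Lemma 2.1(ii), $\langle G,w-y\rangle\le\langle u,w-x\rangle_A$. This gives the first inequality of (ii), and then $W(x)\le P+N\|u\|_A^2/(2s^2)\le(1+2N)P$.

For (iii), we first show that

$$\langle G,2V-u\rangle\le(1+2/N)\|V\|_A^2.\tag{14}$$

Put $u_j=-\langle a_j,u\rangle$ and $V_j=-\langle a_j,V\rangle$. The left side equals $\sum_jr_j(2u_jV_j-u_j^2)$, and $2u_jV_j-u_j^2\le V_j^2$. So we need only consider indices with $r_j>1$ and $2u_jV_j>u_j^2$.

For such an index, Lemma 2.1(i) gives $u_j<0$, and hence $u_j>2V_j$. Since $x+NV\in C$, we have $V_j\ge-l_j(x)/N$. Thus $l_j(y)>(1-2/N)l_j(x)$, and $r_j\le1+2\sigma/(N-2)\le1+2/N$. This proves (14).

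Next, (13) with $w=x+NV$ and (12) give $\langle G,V\rangle\ge s\|V\|_A^2-P/N$. Therefore

$$P\ge\langle G,u\rangle\ge2\langle G,V\rangle-(1+2/N)\|V\|_A^2\ge(1-4/N)\|V\|_A^2-2P/N,$$

which is (iii). ∎

**Theorem 4.1.** *Let $\varphi$ be any kernel with $\nu>5\mu$. Use rule (R2), or rule (R3) with the convention $\xi=0$, and assume that $(1-\xi)\eta>\eta^*$. Then there is an integer $N$, depending only on $\nu/\mu$, $\eta$ and $\xi$, with the following property. Suppose that (1) holds, that $S_d^*\ne\emptyset$, and that for some $c>0$*

$$cL\le(\nu+\mu)/N^3,\qquad(1-1/N)\,c\le c_k\le c\quad\forall k.$$

*Then, for every infinite sequence $\{x^k\}$ generated by BIPE:*

*(i) the sequence is bounded and its limit points solve EP;*

*(ii) if $S^*=S_d^*$, the sequence converges to a solution.*

*The same holds for arbitrary models, provided that they pass the stopping tests.*

*Proof.* Put $\lambda=N^{-3}$ and

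$$\alpha=(1-\xi)\eta-\frac1N-6\lambda,\qquad\kappa'=\kappa-\frac1N-6\lambda,\qquad\beta=\frac1{2\kappa'}+\lambda N^2.$$

As $N\to\infty$, $\alpha\to(1-\xi)\eta$ and $\beta\to1/(2\kappa)=\eta^*$. Fix $N\ge8$ such that $\kappa'>0$ and

$$\theta:=\alpha-\beta\,\frac{N+2}{N-4}>0.$$

In particular, $\beta<1$.

Multiply $f$ and its models by $c/(\nu+\mu)$, and divide the stepsizes by the same number. This changes neither the iterates nor the tests. We may thus assume that (1) holds with $L=\lambda$ and that each stepsize is $(\nu+\mu)s$ with $1-1/N\le s\le1$.

Fix $z\in S_d^*$ and consider one iteration. Let $P$ be the predicted decrease of the prediction, and let $\psi$ be the model used in the correction. The optimality of $p$ and Lemma 2.1(ii) give, for all $w\in C$,

$$sf(y,w)\ge s\psi(p)+\tfrac12\|p-w\|_A^2-\tfrac12\|x-w\|_A^2+\tfrac\kappa2\|d\|_A^2.\tag{15}$$

With $w=y$, this and Lemma 4.1(i) yield $\psi(p)\le P$. Hence, by the stopping rule,

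$$-s\psi(p)\le-\psi(p)+P/N\le-f(y,p)-\xi f(x,y)+P/N.$$

Taking $w=z$ in (15), we obtain

$$\tfrac12\|p-z\|_A^2-\tfrac12\|x-z\|_A^2\le-f(y,p)-\xi f(x,y)+\frac PN-\frac\kappa2\|d\|_A^2.\tag{16}$$

Now let $V'=V(p)$ and $w'=p+NV'$. Apply (1) to the triples $(x,p,w')$ and $(x,y,p)$. Using $\|p-y\|_A^2\le2\|d\|_A^2+2\|u\|_A^2$ and Lemma 4.1(i), we get

$$f(x,w')\le f(x,y)+f(y,p)+f(p,w')+R,\qquad R=\lambda\big(6P+3\|d\|_A^2+N^2\|V'\|_A^2\big).$$

The point $w'$ is feasible in the definition of $W(x)$, and $w'-x=d+NV'$. Therefore

$$W(p)-W(x)\le f(x,y)+f(y,p)+\langle d,V'\rangle_A+\frac1{2N}\|d\|_A^2+R.\tag{17}$$

Add (16) and (17), and use $f(x,y)\le-\eta P$. The term $f(y,p)$ cancels, and the sum of the right-hand sides is at most

$$-\alpha P+\langle d,V'\rangle_A-\frac{\kappa'}2\|d\|_A^2+\lambda N^2\|V'\|_A^2\le-\alpha P+\beta\|V'\|_A^2.$$

Define

$$\Delta(x)=\tfrac12\|x-z\|_A^2+W(x)-\beta\|V(x)\|_A^2.$$

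Writing $P^k$ for the value of $P$ at iteration $k$, we conclude from Lemma 4.1(iii) that

$$\Delta(x^{k+1})-\Delta(x^k)\le-\alpha P^k+\beta\|V(x^k)\|_A^2\le-\theta P^k.$$

By (12) and Lemma 4.1(ii),

$$0\le\Delta(x^k)-\tfrac12\|x^k-z\|_A^2\le(1+2N)P^k.$$

Hence $\{x^k\}$ is bounded, $\sum_kP^k<\infty$, and $\|x^k-z\|_A$ converges. By Lemma 4.1(i), $y^k-x^k\to0$. Passing to the limit in the first inequality of Lemma 4.1(ii) shows that every limit point solves EP. This proves (i).

If $S^*=S_d^*$, we may take a limit point as $z$. Then $\|x^k-z\|_A\to0$, which proves (ii). ∎

We now show that the constant $\eta^*$ cannot be reduced.

**Theorem 4.2.** *Let $\varphi$ be the logarithmic-quadratic kernel with $\nu>5\mu$, and let $0<\eta<\eta^*$. There are a bifunction $f$ on $C=\mathbb R^3_+$ satisfying (1), with $S^*=S_d^*=\{0\}$, a point $x^0\in\operatorname{int}C$ and constants $\bar c,\gamma>0$ such that the following holds. For every sequence $c_k\in(0,\bar c]$, BIPE with rule (R3) and a suitable choice of subgradients satisfies*

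$$\|x^{k+1}\|^2\ge(1+\gamma c_k^2)\|x^k\|^2\quad\forall k.$$

*In particular, $\|x^k\|\to\infty$ for every constant stepsize in $(0,\bar c]$.*

*Proof.* Let $\tau=2\eta^*-1>0$. Since $\eta^*<3/4$, we have $\tau^2<1-\eta^*$. Choose $\delta>0$ and $H$ with

$$1-\eta^*+\delta^2<H<1-\eta,\tag{18}$$

and put $M=H/\delta$ and $\Lambda=H/\tau$. Note that $\tau^2+\delta^2<H$.

*The bifunction.* We take $A=-I$ and $b=0$. Let $e=(1,1,1)/\sqrt3$ and

$$g(w)=\tfrac12\big(\sqrt3\,\|w-\langle e,w\rangle e\|-\langle e,w\rangle\big).$$

This function is sublinear. It equals $\|w\|\sin(\vartheta-30^\circ)$, where $\vartheta$ is the angle between $w$ and $e$. Nonzero vectors with $\vartheta\le35^\circ$ belong to $\operatorname{int}C$. So the band $\{x\ne0\mid|g(x)|\le\|x\|/20\}$ lies in $\operatorname{int}C$ and avoids the line $\mathbb Re$.

Let $\Gamma=\{x\ne0\mid g(x)=0\}$. For $x\ne0$ set

$$T(x)=2\,e\times x,\qquad U(x)=\frac{T(x)\times x}{\|x\|},\qquad\zeta(x)=\Big(|g(x)|-\frac{\|x\|}{20}\Big)^+.$$

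The vectors $T(x)$, $U(x)$ and $x$ are pairwise orthogonal. If $x\in\Gamma$ and $\|x\|=1$, they are orthonormal and $U(x)=\nabla g(x)$. Define $f(0,\cdot)=0$ and

$$\begin{aligned}f(x,w)={}&-\langle T(x)+\delta U(x),w-x\rangle+M\|x\|\big(g(w)^+-g(x)^+\big)\\&+\langle\Lambda T(x)+MU(x),w-x\rangle^-+\big(\zeta(x)-Mg(x)^+\big)\frac{\langle x,w-x\rangle}{\|x\|}.\end{aligned}$$

This bifunction is continuous, and it is convex and Lipschitz in $w$. The vector fields in it are positively homogeneous and Lipschitz on the unit sphere, hence Lipschitz. So Lemma 2.2 gives (1).

We have $f(x,0)=-\zeta(x)\|x\|$. Thus $0\in S_d^*$, and no point with $\zeta(x)>0$ is a solution. If $x$ is in the band, then $T(x)\ne0$ is orthogonal to $\nabla g(x)$, so $f(x,x+tT(x))=-t\|T(x)\|^2+O(t^2)$ as $t\downarrow0$. Hence $S^*=S_d^*=\{0\}$.

We show that an iteration from $x\in\Gamma$ returns to $\Gamma$ and increases the norm as claimed; any $x^0\in\Gamma$ will then do. Both $f$ and $D$ are jointly homogeneous of degree two, so we may assume $\|x\|=1$. Write $T=T(x)$, $U=U(x)$ and $s=c_k/(\nu+\mu)$. The estimates below refer to $s\to0$ and are uniform in $x$.

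*Prediction.* Choose the subgradient $-T-\delta U$ of $f(x,\cdot)$ at $x$. The first trial point is

$$y=x+s(T+\delta U)+O(s^2),$$

with $P=s(1+\delta^2)+O(s^2)$. The last two terms of $f(x,y)$ vanish, so $E=Mg(y)^+=sH+O(s^2)$. By (18), this point is accepted for small $s$.

*Correction.* The functions $f(y,\cdot)$ are uniformly Lipschitz, so $p=x+sv$ with $v$ bounded. The vector $v$ minimizes

$$\frac{f(y,x+sv)}s+\frac{D(x+sv,x)}{(\nu+\mu)s^2}.$$

In coordinates $(v_1,v_2,v_3)$ relative to $(T,U,x)$, this function converges uniformly on bounded sets to $\Phi(v)+\|v\|^2/2$, where

$$\Phi(v)=-(v_1-1)-\delta(v_2-\delta)+M(v_2^+-\delta)+\big(\Lambda(v_1-1)+M(v_2-\delta)\big)^-.$$

At $v^*=(1+\tau,0,0)$ both nonsmooth terms are at their kinks, because $\Lambda\tau=M\delta$. Thus $\partial\Phi(v^*)$ consists of the vectors

$$(-1-\theta_2\Lambda,\ -\delta+(\theta_1-\theta_2)M,\ 0),\qquad\theta_1,\theta_2\in[0,1].$$

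Such a vector equals $-v^*$ exactly when

$$\theta_2=\tau^2/H,\qquad\theta_1=(\tau^2+\delta^2)/H.\tag{19}$$

Both numbers lie in $(0,1)$. So $v^*$ minimizes the strongly convex limit function, and $v\to v^*$.

The optimality condition for $p$ itself is

$$\frac{G(p,x)}s=T(y)+\delta U(y)-\theta_1M\|y\|\nabla g(p)+\theta_2\big(\Lambda T(y)+MU(y)\big)+O(s),$$

where $\theta_2\in[0,1]$ and $\theta_1$ is a subgradient of $t\mapsto t^+$ at $g(p)$. The left side tends to $v^*$. Taking components along $T$ and $U$ shows that $\theta_2$ and $\theta_1$ tend to the values (19). Hence $0<\theta_1<1$ for small $s$, which forces $g(p)=0$. So $p\in\Gamma$.

*Growth.* For small $s$ we have $\zeta(y)=0$, and then $f(y,\cdot)$ is positively homogeneous. Euler's identity gives $sf(y,p)=-\langle G(p,x),p\rangle$. For the logarithmic-quadratic kernel, $G_j(p,x)=d_j-\sigma d_j^2/p_j$, so

$$\langle G(p,x),p\rangle=\tfrac12(\|p\|^2-\|x\|^2)+\tfrac\kappa2\|d\|^2.$$

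Now $\Phi(v^*)=-\tau+\delta^2-H$ and $\kappa(1+\tau)^2/2=\eta^*$. Consequently

$$\frac{\|p\|^2-\|x\|^2}{2s^2}\longrightarrow-\Phi(v^*)-\frac\kappa2\|v^*\|^2=H-\delta^2-(1-\eta^*),$$

and this limit is positive by (18). ∎

**Remark 4.1.** The numerical tests of the exact method in [13] use $\nu=7$ and $\mu=1$, for which $\eta^*=2/3$. Since $\eta^*>1/2$ for all $\nu>5\mu$, the choice $\eta=1/2$ is never safe with the logarithmic-quadratic kernel. By contrast, $(1-\xi)\eta\ge3/4$ always meets the tolerance condition of Theorem 4.1. If each $f(x,\cdot)$ is Lipschitz on bounded sets, Proposition 2.1 shows that the loops under (R2) are finite, so that theorem covers a method that uses only bundle subproblems.

**Remark 4.2.** The obstruction comes from the descent test rather than from inexactness as such. Suppose that, in the spirit of [5, 16], both subproblems are solved until $c_kE\le\theta\|y^k-x^k\|_A^2$. Then the right side of inequality (11) in [13] loses at most $2\theta\|y^k-x^k\|_A^2/(\nu-\mu)$. For small $\theta$, the proof given there goes through with variable stepsizes.

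**Remark 4.3.** Some cases remain open. Theorems 4.1 and 4.2 do not decide $\eta=\eta^*$, and we do not claim that the factor $1-\xi$ is optimal. The example of Theorem 4.2 satisfies the hypotheses of Theorem 2.2 of [13], but it is not claimed to be pseudomonotone, so the threshold may be lower on that subclass. The examples of Section 3 are pseudomonotone but not monotone.
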